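# Frequent Distance-Preserving Subgraph Mining in Graphs of Bounded Tree-width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequent connected subgraphs and frequent connected induced subgraphs can be listed in incremental polynomial time in graphs of any fixed tree-width. An induced occurrence of a pattern is one that preserves distances up to 1. We ask what happens if occurrences must be *isometric*, that is, preserve all distances, and find a sharp threshold for labeled graphs. For tree-width at most 2, the frequent patterns can be listed in incremental polynomial time, although the matching operator is NP-complete. The algorithm extends to all graphs whose 3-connected minors have bounded size. For tree-width 3, the patterns cannot be listed in output polynomial time unless P = NP. Under the same assumption, preserving only the distances up to 2 is already intractable for tree-width 4, and isometric mining is intractable for two transaction graphs of bounded degree and larger constant tree-width. All negative results use vertex labels.

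## 1 Introduction

The complexity of frequent graph mining depends on the class of transaction graphs and on the pattern matching operator. Horváth and Ramon [7] showed that frequent connected subgraphs can be listed in incremental polynomial time if the transaction graphs have bounded tree-width. Horváth, Otaki, and Ramon [6] proved the same for frequent connected *induced* subgraphs. Both matching operators are NP-complete on these graphs. The authors of [6] therefore suggested that their method might lead to a generic algorithm for bounded tree-width, with the operator as a parameter.

The two operators are the first members of a natural sequence. An ordinary occurrence of a pattern may have arbitrary shortcuts in the transaction graph, while an induced occurrence has no shortcut of length 1. We can go on to exclude shortcuts of length 2, 3, and so on. In the limit we obtain *isometric* occurrences, in which all distances agree with those in the pattern. This matters whenever distances carry meaning. In a molecule, for example, an induced path between two atoms may run the long way around a ring, so its length need not be their topological distance. We ask whether mining remains efficient on bounded tree-width graphs when occurrences must preserve distances.

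Our main result answers this question for labeled graphs. *Frequent isometric subgraphs can be listed in incremental polynomial time for tree-width at most 2. For tree-width 3, they cannot be listed in output polynomial time unless P = NP.*

The positive part holds more generally for graphs whose 3-connected minors have bounded size. Tree-width 2 alone covers 99.31% of the molecules in the ZINC dataset examined in [6]. Since isometric matching is NP-complete for tree-width 2, this is a new instance of efficient mining with an intractable operator. From [6, 7] we take the idea of paying for an expensive matching test with the patterns already listed. Two new difficulties arise. First, patterns cannot be grown one vertex at a time: a proper isometric subgraph of a cycle covers at most half of its edges. Second, a shortcut may run through vertices far away from the occurrence.

The negative part limits any generic algorithm of the kind suggested in [6]. We exhibit two different obstacles, again assuming P ≠ NP.

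- A small part of a pattern can force a large part, leaving no intermediate patterns. This gives hardness for tree-width 3. For tree-width 4, it gives hardness as soon as distances up to 2 are preserved. Thus, induced subgraph isomorphism is the last operator in the sequence that is tractable for every fixed tree-width. Both results use a fixed label alphabet.
- Matching can be hard even for patterns with polynomially many subpatterns. This gives hardness for two transaction graphs of degree at most 9 and tree-width at most 23, with an unbounded label alphabet. In contrast, ordinary and induced matching of connected patterns take polynomial time for bounded degree and tree-width [11].

Isometric subgraphs have been studied algorithmically in other settings. Lokshtanov [10] finds a longest isometric cycle in polynomial time. Cabello [2] studies the time needed to test whether a given subgraph is isometric, and Wild [13] lists the vertex sets of isometric subgraphs of a single graph. We are not aware of earlier complexity results on frequent isometric patterns.

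Section 2 fixes the notation. Section 3 states the problem and gives a levelwise algorithm with three sufficient conditions for its efficiency. Section 4 verifies these conditions, Section 5 proves the negative results, and Section 6 lists open problems.

## 2 Preliminaries

**Graphs.** Graphs are finite, simple, and undirected, with labels on vertices and edges. Subgraphs inherit labels and isomorphisms preserve them. In our reductions all edges have the same label. For $S\subseteq V(G)$, we write $G[S]$ for the subgraph induced by $S$ and $G-S$ for $G[V(G)\setminus S]$. The length of a path is its number of edges, $d_G$ is the distance in $G$, and a *geodesic* is a shortest path. To join two vertices by a *thread* of length $\ell$ is to add a path of length $\ell$ between them whose inner vertices are new.

**Distance-preserving subgraphs.** Let $r\in\{0,1,2,\dots,\infty\}$. A nonempty connected subgraph $H$ of $G$ is *$r$-isometric* if
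$$d_H(u,v)=d_G(u,v)\quad\text{for all }u,v\in V(H)\text{ with }d_G(u,v)\le r .$$
We write $H\preccurlyeq_r G$ if $H$ is isomorphic to such a subgraph. For connected patterns, $\preccurlyeq_0$ is subgraph isomorphism and $\preccurlyeq_1$ is induced subgraph isomorphism. For $r=\infty$ we simply say *isometric*.

The relation $\preccurlyeq_\infty$ is transitive. Isometric subgraphs are induced, so a proper one has fewer vertices. We denote by $\iota(H)$ the number of isomorphism types of isometric subgraphs of $H$.

**Tree-width.** A *tree-decomposition* of $G$ is a tree with a bag $X_z\subseteq V(G)$ at each node $z$. Every edge of $G$ must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. The *width* is the largest bag size minus one, and the *tree-width* of $G$ is the smallest possible width. The intersections of adjacent bags are the *adhesion sets*. Isomorphism of graphs of bounded tree-width can be decided in polynomial time [1]; this extends to labeled graphs [7], and hence to graphs with distinguished vertices.

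For a constant $k\ge2$, let $\mathcal A_k$ be the class of graphs having a tree-decomposition of width at most $k$ whose adhesion sets have size at most 2. This class is closed under deletions and contractions.

**Proposition 1.** *A graph belongs to $\mathcal A_k$ iff all its 3-connected minors have at most $k+1$ vertices. Membership can be decided, and a corresponding decomposition found, in polynomial time. The class $\mathcal A_2$ consists of all graphs of tree-width at most 2.*

*Proof.* A 3-connected graph in $\mathcal A_k$ must lie in a single bag, which proves necessity.

For the converse we use Tutte's decomposition [12], which is computable in polynomial time [5]. It is a tree-decomposition of $G$ with adhesion sets of size at most 2. Each bag, with its adhesion sets made into cliques, is a minor of $G$ that is 3-connected, is a cycle, or has at most two vertices. Replace each cycle by the triangles of a triangulation. Either the result has width at most $k$, or it exhibits a 3-connected minor with more than $k+1$ vertices.

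Finally, graphs of tree-width at most 2 have no 3-connected minor. □

**Listing algorithms.** A listing algorithm runs in *output polynomial time* if its total time is polynomial in the combined size of the input and the output. It runs in *incremental polynomial time* if the time until the next output, or until termination, is always polynomial in the size of the input and of the output printed so far [8]. The second property implies the first.

## 3 Frequent Distance-Preserving Subgraph Mining

We study the following problem.

**The Frequent Distance-Preserving Subgraph Mining (FDSM$_r$) Problem:** *Given* a multiset $DB$ of transaction graphs and an integer $t>0$, *list*, once per isomorphism type, all connected graphs $H$ such that $H\preccurlyeq_r G$ for at least $t$ members $G$ of $DB$.

These graphs $H$ are the *frequent patterns*. We write FDSM for FDSM$_\infty$. Our main result follows from Theorems 3 and 5 below.

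**Theorem 1.** *Consider the FDSM problem for labeled transaction graphs of tree-width at most $k$. If $k\le2$, it can be solved in incremental polynomial time. If $k\ge3$, it cannot be solved in output polynomial time unless P = NP.*

We first note that the positive part cannot rely on polynomial-time matching. The proof adds a universal vertex to the standard reduction for disjoint unions of paths (cf. [3]).

**Proposition 2.** *Deciding $H\preccurlyeq_\infty G$ is NP-complete for graphs of tree-width at most 2.*

*Proof.* Membership in NP is clear. Bin Packing is NP-complete with all numbers in unary [4]. Consider items of sizes $a_i\ge2$ and $m$ bins of capacity $b$. Let $H_0$ be the disjoint union of paths with $a_i-1$ vertices, and let $G_0$ consist of $m$ paths with $b-1$ vertices each. The items fit into the bins iff $H_0$ is isomorphic to an induced subgraph of $G_0$.

Obtain $H$ and $G$ by adding to each graph a vertex with a new label, adjacent to all other vertices. Both graphs have tree-width at most 2. Every induced subgraph of $G$ containing the new vertex is isometric. Hence the items fit iff $H\preccurlyeq_\infty G$. □

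### 3.1 A Levelwise Mining Algorithm

Algorithm 1 lists the patterns by increasing number of vertices. Its refinement operator $\rho$ takes the whole set $F$ of patterns found so far and returns a set of pairwise non-isomorphic connected graphs in $\mathcal A_k$. A function $\pi$ measures the cost of matching a candidate, and overly expensive candidates are discarded. The algorithm does not stop at an empty level, as later levels may still contain patterns.

**Algorithm 1** FDSM

```
Require: database DB of graphs in A_k and an integer t > 0
Ensure:  all frequent isometric subgraphs

1: F := ∅;  n := largest number of vertices of a graph in DB
2: for l := 1 to n do
3:    N := |F|;  C := {H ∈ ρ(F) : |V(H)| = l}
4:    forall H ∈ C with π(H) ≤ 2·l²·(N+1) do
5:       if |{G ∈ DB : H ≼_∞ G}| ≥ t then
6:          print H and add it to F
```

**Theorem 2.** *Algorithm 1 solves the FDSM problem for $\mathcal A_k$ in incremental polynomial time if the following hold for all $G\in\mathcal A_k$ and all connected $H\in\mathcal A_k$ with labels from $DB$.*

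*(i) The set $\rho(F)$ is computable in time polynomial in the size of $DB$ and $F$. It contains $H$ whenever $F$ contains all proper isometric subgraphs of $H$.*

*(ii) The value $\pi(H)$ is computable in polynomial time, and $\pi(H)\le 2|V(H)|^2\,\iota(H)$.*

*(iii) Whether $H\preccurlyeq_\infty G$ can be decided in time polynomial in $\pi(H)$ and the sizes of $H$ and $G$.*

*Proof.* Assume inductively that iteration $l$ starts with $F$ equal to the set of frequent patterns with fewer than $l$ vertices. Let $H$ be a frequent pattern with $l$ vertices. Then $H\in\mathcal A_k$, and by transitivity all its proper isometric subgraphs are in $F$. Thus $H\in C$ by (i). Moreover $\iota(H)\le N+1$, so $H$ passes line 4 by (ii) and is printed. Only frequent patterns are printed, each once.

By (i)–(iii) and line 4, an iteration takes time polynomial in the size of $DB$ and the number $N$ of patterns printed before it. There are only $n$ iterations. □

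## 4 Mining Graphs with Small 3-Connected Minors

In this section we prove the positive result.

**Theorem 3.** *For every constant $k\ge2$, the FDSM problem can be solved in incremental polynomial time for transaction graphs in $\mathcal A_k$. In particular, this holds for tree-width at most 2.*

The three subsections verify the three conditions of Theorem 2. The first two rest on the following observation.

**Lemma 1.** *Let $H$ be connected, let $S\subseteq V(H)$ have size 1 or 2, and let $K$ be induced by $S$ and some components of $H-S$. If $|S|=1$, or if $K$ contains a geodesic of $H$ between the two vertices of $S$, then $K$ is isometric in $H$.*

*Proof.* Take a geodesic of $H$ between two vertices of $K$. If it leaves $K$, it does so at one vertex of $S$ and returns at the other. Replace this section by the geodesic contained in $K$. □

### 4.1 A Refinement Operator

A *gluing* over $F$ is constructed as follows. Start with a graph $H_0$ having at most $k+1$ vertices and labels from $DB$. For each $S\subseteq V(H_0)$ of size 1 or 2, attach at most one fresh copy of a graph in $F$, by identifying an induced subgraph of that copy with $H_0[S]$ via an isomorphism. Let $\rho(F)$ be the set of connected gluings that belong to $\mathcal A_k$, up to isomorphism.

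**Lemma 2.** *The operator $\rho$ satisfies condition (i).*

*Proof.* A gluing is specified by $O(k^2)$ choices of labels, members of $F$, and vertices. Hence there are polynomially many gluings. Membership in $\mathcal A_k$ and isomorphism within $\mathcal A_k$ are decidable in polynomial time, so $\rho(F)$ is computable as required.

Let $H\in\mathcal A_k$ be connected, and take a decomposition witnessing membership. After contracting tree edges, we may assume that no bag is contained in an adjacent bag. All adhesion sets are then nonempty.

A tree edge with adhesion set $S$ splits $H$ into two *sides*, induced by the unions of the bags in the two subtrees. Each side consists of $S$ and some components of $H-S$. If $|S|=2$, a geodesic between the vertices of $S$ lies entirely in one side. By Lemma 1, at least one side is therefore isometric. Orient each tree edge toward an isometric side.

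Some node $z$ has no incoming edge. For each adhesion set $S$ at $z$, let $P_S$ be the union of the sides away from $z$ of all incident tree edges with adhesion set $S$. By Lemma 1, $P_S$ is isometric in $H$. It is proper because $V(P_S)\cap X_z=S\ne X_z$. Outside $X_z$, the graphs $P_S$ are pairwise disjoint and non-adjacent. Thus $H$ is the gluing of the graphs $P_S$ to $H_0=H[X_z]$. □

### 4.2 Counting Pieces

A *piece* of a connected graph $H$ is a pair $(K,S)$, where $S$ is an ordered set of at most two vertices of $H$ and $K$ is induced by $S$ and some components of $H-S$. Isomorphisms of such pairs must respect the ordered sets. For $S=\emptyset$, the graph $K$ is empty or equal to $H$.

For $S\ne\emptyset$, call two components $D,D'$ of $H-S$ *equivalent* if there is an isomorphism from $H[S\cup V(D)]$ to $H[S\cup V(D')]$ fixing $S$ pointwise. Let $n_1,\dots,n_p$ be the sizes of the equivalence classes. Two pieces with this $S$ are isomorphic iff they use the same number of components from each class. The number of their isomorphism types is thus
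$$\pi(H,S)=\prod_{j=1}^p(n_j+1).$$
Let $\pi(H)$ be the maximum of $\pi(H,S)$ over all nonempty $S$. All pieces of $H$ can be listed up to isomorphism in time polynomial in $\pi(H)$ and the size of $H$.

**Lemma 3.** *The function $\pi$ satisfies condition (ii).*

*Proof.* The equivalence classes, and hence $\pi(H)$, are computable with polynomially many isomorphism tests.

Fix $S\neq\emptyset$. If $S$ is a single vertex or an adjacent pair, then $K$ is isometric for every piece $(K,S)$ by Lemma 1. Otherwise, the interior of a geodesic between the vertices of $S$ lies in one component, say of class $j$. Every piece using a component of class $j$ contains an equally long path between these vertices, and is therefore isometric. Such pieces account for a fraction $n_j/(n_j+1)\ge\frac12$ of the types.

Each isomorphism type of an isometric subgraph gives at most $|V(H)|^2$ types of pairs $(K,S)$ with the given $|S|$. Hence $\pi(H,S)/2\le|V(H)|^2\iota(H)$. □

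### 4.3 Deciding Isometric Subgraph Isomorphism

Fix $H$ and $G$. Treating components separately, we may assume that $G$ is connected. A *copy* is a set $Y\subseteq V(G)$ such that $G[Y]$ is isometric in $G$ and isomorphic to $H$. A *region* is a pair $(W,Z)$ with $Z\subseteq W\subseteq V(G)$ and $|Z|\le2$ such that no edge joins $W\setminus Z$ to $V(G)\setminus W$.

Let $(W,Z)$ be a region and $U\subseteq W$. Put $S=U\cap Z$, ordered by a fixed order on $V(G)$. Let $\delta_U$ be the distance in $G[U]$, where for $S=\{s,s'\}$ we add an auxiliary edge $ss'$ of length $d_G(s,s')$. We call $U$ *admissible* if

- $(G[U],S)$ is isomorphic to a piece of $H$, and
- $\delta_U(u,v)=d_G(u,v)$ for all $u,v\in U$.

If $Z=\{s,x\}$ with $x\neq s$ and $S=\{s\}$, a shortcut may leave the region through the unused vertex $x$. In this case define
$$\mu(U)=\min_{u\in U}\bigl(d_G(u,x)-d_G(u,s)\bigr).$$
In all other cases put $\mu(U)=0$. The *signature* of an admissible set $U$ consists of $S$, the isomorphism type of $(G[U],S)$, and $\mu(U)$. The next lemma shows that this single number suffices to control the shortcuts.

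**Lemma 4.** *Let $Y$ be a copy and $(W,Z)$ a region. Then $U=Y\cap W$ is admissible. If $U'\subseteq W$ is admissible and has the same signature as $U$, then $Y'=(Y\setminus W)\cup U'$ is a copy.*

*Proof.* No edge joins $U\setminus S$ to $Y\setminus U$, so $(G[U],S)$ is a piece of $G[Y]$. Clearly $\delta_U\ge d_G$ on $U$. Conversely, any two vertices of $U$ are joined by a geodesic of $G$ inside $G[Y]$. If this geodesic leaves $U$, it does so between the two vertices of $S$, and that section can be replaced by the auxiliary edge. Thus $U$ is admissible.

Take an isomorphism from $G[U]$ to $G[U']$ fixing $S$ pointwise. Extended by the identity, it is an isomorphism $\theta$ from $G[Y]$ to $G[Y']$. For $u,v\in Y$,
$$d_G(\theta u,\theta v)\le d_{G[Y']}(\theta u,\theta v)=d_{G[Y]}(u,v)=d_G(u,v).$$
It therefore suffices to show that $d_G(\theta u,\theta v)\ge d_G(u,v)$. This is trivial if $u,v\notin W$. If $u,v\in U$, admissibility gives
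$$d_G(\theta u,\theta v)=\delta_{U'}(\theta u,\theta v)=\delta_U(u,v)=d_G(u,v).\tag{1}$$

Now let $u\in U$ and $v\in Y\setminus W$. A geodesic of $G$ from $\theta u$ to $v$ meets $Z$. If it contains some $s\in S$, then by (1) its length is $d_G(u,s)+d_G(s,v)\ge d_G(u,v)$.

Otherwise it contains a vertex $x\in Z\setminus S$. Since $G[Y]$ is connected, $S$ is nonempty, so $S=\{s\}$ and $Z=\{s,x\}$. Let $u_0\in U$ attain the minimum $\mu(U)$. Every path from $u_0$ to $v$ in the isometric subgraph $G[Y]$ contains $s$. Hence
$$d_G(u_0,s)+d_G(s,v)=d_G(u_0,v)\le d_G(u_0,x)+d_G(x,v),$$
that is, $d_G(s,v)\le\mu(U)+d_G(x,v)$. Using $\mu(U')=\mu(U)$ and (1), we obtain
$$\begin{aligned}
d_G(\theta u,v)&=d_G(\theta u,x)+d_G(x,v)\\
&\ge d_G(\theta u,s)+\mu(U)+d_G(x,v)\\
&\ge d_G(u,s)+d_G(s,v)\ \ge\ d_G(u,v).\qquad\square
\end{aligned}$$

**Lemma 5.** *Condition (iii) holds.*

*Proof.* Compute a rooted decomposition witnessing $G\in\mathcal A_k$. For a node $z$, let $W_z$ be the union of the bags in its subtree. Let $Z_z$ be the intersection of $X_z$ with the parent's bag, or $\emptyset$ at the root. We process the regions $(W_z,Z_z)$ bottom-up. If $z_1,\dots,z_p$ are the children of a node with the same adhesion set $Z$, we also process the regions $(W_{z_1}\cup\dots\cup W_{z_i},Z)$ for $i=2,\dots,p$.

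Each of these regions $(W,Z)$ has the form
$$W=X\cup W_1\cup\dots\cup W_c,$$
where $Z\subseteq X$, $|X|\le k+1$, and $c\le(k+1)^2$. Here the $(W_i,Z_i)$ are earlier regions, $W_i\cap X=Z_i$, and the sets $W_i\setminus X$ are pairwise disjoint. Indeed, when merging children we take $X=Z$ and $c=2$. For a node $z$ we take $X=X_z$ and one region for each distinct adhesion set of its children.

A family $R$ of subsets of $W$ *represents* $(W,Z)$ if, for every copy $Y$, there is a $U\in R$ such that $U\cap Z=Y\cap Z$ and $(Y\setminus W)\cup U$ is a copy. Given families $R_i$ representing the regions $(W_i,Z_i)$, form all sets
$$X'\cup U_1\cup\dots\cup U_c\qquad(X'\subseteq X,\ U_i\in R_i).$$
These sets represent $(W,Z)$. To see this, take a copy and replace its parts in $W_1,\dots,W_c$ one after another by members of $R_1,\dots,R_c$. No replacement changes the intersection with $X$ or with any other $W_i$.

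Next discard the sets that are not admissible, and keep one set per signature. By Lemma 4, the remaining family still represents $(W,Z)$.

There are at most four choices of $S$ and at most $2|V(G)|+1$ values of $\mu$. The number of signatures is therefore polynomial in $\pi(H)$ and the sizes of the graphs. Admissibility and equality of signatures are tested by distance computations and isomorphism tests. As $c$ is constant, every region is processed within the required time. Finally, $H\preccurlyeq_\infty G$ iff the family at the root contains a copy, which we check directly. □

Theorem 3 follows from Theorem 2 and Lemmas 2, 3, and 5.

## 5 Mining Graphs of Tree-width at Least Three

Lemma 2 used that one side of every separator of size 2 is isometric. For larger separators, the geodesics between the separator's vertices can enter both sides. We use this to build graphs in which a small part of an isometric subgraph forces the presence of a whole long path.

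### 5.1 Rigid Families

To *double* a vertex is to add a new vertex with the same neighbors. Let $B_1,B_2,\dots$ be connected graphs, where $B_n$ is constructible in time polynomial in $n$. Each $B_n$ comes with a set $Q$ of *hubs*, a path in $B_n-Q$ called the *track*, and $n$ pairwise non-adjacent vertices $y_1,\dots,y_n$ on the track. We call the family *$(r,k)$-rigid* if there is a constant $c$ such that for all $n$:

**(R1)** There are at most $c$ hubs, all labels come from a fixed finite alphabet, and the track is the only walk in $B_n$ with its sequence of vertex labels.

**(R2)** Doubling $y_1,\dots,y_n$ gives a graph of tree-width at most $k$.

**(R3)** If $P$ is an $r$-isometric subgraph of $B_n$ and $P-Q$ has a component with more than $c$ vertices, then $P$ contains the track.

**Lemma 6.** *Let $r\ge1$, and suppose that an $(r,k)$-rigid family exists. Unless P = NP, the FDSM$_r$ problem cannot be solved in output polynomial time for connected graphs of tree-width at most $k$ over some fixed label alphabet.*

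*Proof.* Take a 3-CNF formula with $n$ variables and $m$ clauses, each on three distinct variables. For a partial truth assignment $\tau$, construct $G_\tau$ from $B_n$ by replacing each $y_i$ with vertices $y_i^b$ having the same neighbors. If $\tau$ assigns variable $i$, we include only the assigned value $b$; otherwise we include both $b=0$ and $b=1$. The label of $y_i^b$ is that of $y_i$ together with the bit $b$.

For each clause, put $G_\tau$ into $DB$ for each of the seven assignments $\tau$ of its three variables that satisfy it. Set $t=m$. By (R2), all transaction graphs have tree-width at most $k$.

Let $p:G_\tau\to B_n$ be the projection sending $y_i^b$ to $y_i$. Walks project to walks, and paths between distinct vertices lift with any prescribed endpoints. Hence
$$d_{G_\tau}(u,v)=d_{B_n}(p(u),p(v))\quad\text{whenever }p(u)\ne p(v).$$
This has two consequences. If a total assignment $\sigma$ extends $\tau$, then $G_\sigma$ is isometric in $G_\tau$. If $P$ is $r$-isometric in $G_\tau$, then $p(P)$ is $r$-isometric in $B_n$.

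Say that a graph *spells* a total assignment $\sigma$ if it has a walk with the label sequence of the track of $G_\sigma$. Whether a graph spells some assignment is decidable in polynomial time, by searching for such a walk while ignoring the bits.

*The formula is satisfiable iff some frequent pattern spells an assignment.* If $\sigma$ is satisfying, then $G_\sigma$ is isometric in one transaction graph per clause, and is thus frequent. Conversely, let a frequent pattern $P$ spell $\sigma$. If $P\preccurlyeq_r G_\tau$, then by (R1) the walk spelling $\sigma$ projects onto the track, so $\sigma$ extends $\tau$. This holds for at most one of the seven graphs of each clause. Since $t=m$, the assignment $\sigma$ satisfies every clause.

*Only polynomially many frequent patterns spell no assignment.* Regard such a pattern $P$ as an $r$-isometric, hence induced, subgraph of some $G_\tau$. Then $p(P)$ does not contain the track. By (R3), every component of $P-Q$ has at most $2c$ vertices. There are only constantly many types of such components, including their attachments to the hubs. The pattern is determined by the graph on its hubs and the multiplicity of each type. Each multiplicity is at most $2|V(B_n)|$, which gives a polynomial bound.

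We finish with the standard clocking argument [9]. Run an output polynomial algorithm for the polynomial number of steps that suffices if the formula is unsatisfiable. If it has not stopped, the formula is satisfiable. Otherwise, check whether one of its outputs spells an assignment. This decides 3-SAT in polynomial time. □

A small example shows that the result of [6] does not extend from distance 1 to distance 2.

**Theorem 4.** *Let $2\le r\le\infty$. Unless P = NP, the FDSM$_r$ problem cannot be solved in output polynomial time for graphs of tree-width at most 4, even over a fixed label alphabet.*

*Proof.* Let $B_n$ consist of a track $x_0,x_1,\dots,x_{3n}$ and three pairwise non-adjacent hubs $h_0,h_1,h_2$, with $x_j$ adjacent to $h_j$. Hub indices are taken modulo 3. Give $x_j$ the label $j\bmod3$ and the hubs the label 3, and put $y_i=x_{3i-2}$.

A walk with the label sequence of the track moves forward along the track in every step. As it is as long as the track, it is the track. This proves (R1).

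For (R2), use a path of bags, each containing the three hubs and two consecutive track vertices after omitting the $y_i$. For each copy of each $y_i$, attach a bag containing it and its three neighbors.

For (R3), let $c=5$. A component of $P-Q$ with more than five vertices contains six consecutive track vertices. The vertices $x_j$ and $x_{j+3}$ are non-adjacent, and $h_j$ is their only common neighbor. Hence $P$ contains all three hubs. Likewise, $x_j$ and $h_{j\pm1}$ are non-adjacent, and $x_{j\pm1}$, if it exists, is their only common neighbor. Thus $P$ contains the whole track, and Lemma 6 applies. □

### 5.2 A Rigid Family of Tree-width Three

To reach tree-width 3, we use a ladder and a single hub.

**Theorem 5.** *Unless P = NP, the FDSM problem cannot be solved in output polynomial time for graphs of tree-width at most 3, even over a fixed label alphabet. The same holds for FDSM$_r$ with $r\ge130$.*

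The graph $B_n$ has a hub $q$ and *branch vertices* $u_j,v_j,w_j$ for $0\le j\le24n$. For $0\le j<24n$, join $u_j$ to $u_{j+1}$ and $w_j$ to $w_{j+1}$ by threads of the following lengths.

| $j\bmod24$ | $u_j$ to $u_{j+1}$ | $w_j$ to $w_{j+1}$ |
|---|---|---|
| $0,\dots,11$ | 3 | 2 |
| $12,\dots,23$ | 2 | 3 |

These threads form two paths, the *$u$-lane* and the *$w$-lane*. Join each $v_j$ to $u_j$ and $w_j$ by threads called *legs*, and to $q$ by a thread called a *spoke*. Their lengths are as follows.

| $j\bmod3$ | leg to $u_j$ | leg to $w_j$ | spoke |
|---|---|---|---|
| 0 | 21 | 25 | 40 |
| 1 | 25 | 21 | 40 |
| 2 | 20 | 20 | 45 |

**Lemma 7.** *The following paths are the unique geodesics between their ends, whenever all indices lie in $\{0,\dots,24n\}$.*

*(a) For $i\equiv0\pmod3$ and $|i-j|\le1$: from $u_j$ along the lane to $u_i$, then via $v_i$ to $q$.*

*(b) For $i\equiv1\pmod3$ and $|i-j|\le1$: from $w_j$ along the lane to $w_i$, then via $v_i$ to $q$.*

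*(c) For $i\equiv2\pmod3$ and $|i-j|=1$: from $u_j$ along the lane to $u_i$, via $v_i$ to $w_i$, and along the lane to $w_j$.*

*(d) For $|i-j|=1$: from $v_i$ to $u_i$ and along the lane to $u_j$; likewise with $w$ in place of $u$.*

*(e) From $v_i$ to $v_{i+9}$: along the $w$-lane if $i\equiv0\pmod{24}$, and along the $u$-lane if $i\equiv13\pmod{24}$.*

*Proof.* (a) The stated path has length at most $3+61=64$. A path from $u_j$ to $q$ with more than one leg has length at least 80. A path with exactly one leg follows the lane to some $u_h$ and continues via $v_h$. If $h\not\equiv0\pmod3$, its leg and spoke have total length 65. If $h\equiv0\pmod3$ and $h\ne i$, then $|h-j|\ge2$, and its length is at least $4+61=65$. The proof of (b) is symmetric.

(c) The stated path has length $5+40=45$. A path crossing once between the lanes, through $v_h$ and without spokes, has length $5|h-j|+46$ if $h\not\equiv2\pmod3$. If $h\equiv2\pmod3$ and $h\ne i$, its length is at least 50. All other paths have length at least 80.

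(d) The stated paths have length at most 28. Any other path uses a spoke or at least two legs, so it has length at least 40.

(e) The path along the stated lane has length $25+18+25=68$. The path along the other lane has length $21+27+21=69$. Any other path uses two spokes or at least four legs, so it has length at least 80. □

*Proof of Theorem 5.* We show that the family is $(r,3)$-rigid for $130\le r\le\infty$. The track is the $u$-lane, and $y_i$ is the inner vertex of the thread of length 2 from $u_{24i-12}$ to $u_{24i-11}$. The hub has its own label. Two other vertices have the same label iff they correspond under a shift of the indices by a multiple of 24.

**(R1).** The labels of the track occur nowhere else, and they repeat along it with period 60. A walk with the label sequence of the track therefore moves forward in every step, and so equals the track.

**(R2).** If all threads are regarded as edges, the bags
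$$\{q,u_j,w_j,v_j\},\quad\{q,u_j,w_j,u_{j+1}\},\quad\{q,w_j,u_{j+1},w_{j+1}\},$$
taken in this order for increasing $j$, form a decomposition of width 3. Subdividing edges and doubling the $y_i$ require only additional bags of size 3.

**(R3).** There are constantly many vertices per index. We can thus choose $c$ so that every connected subgraph of $B_n-\{q\}$ with more than $c$ vertices contains two branch vertices whose indices differ by at least 70. Let $P$ be $r$-isometric, and suppose that one component of $P-\{q\}$ contains branch vertices with indices $a$ and $a'\ge a+70$. Every pair of vertices used below has distance at most 130, so $P$ contains a geodesic between them.

*Step 1: $P$ contains $q$.* Each branch vertex is within distance 65 of $q$, so the two branch vertices have distance at most 130. A path between them that avoids $q$ has length at least 140.

*Step 2: $P$ contains both $u_j$ and $w_j$ for some $j$.* Suppose not. For each $j$ with $a\le j<a+70$, the component contains a lane thread from index $j$ to index $j+1$. By our assumption, all these threads lie on the same lane.

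If this is the $u$-lane, choose $i\equiv0\pmod{24}$ with $a\le i\le a+23$. By Lemma 7(a), $P$ contains $v_i$ and $v_{i+9}$. By (e), it contains $w_i$, a contradiction. For the $w$-lane, choose $i\equiv13\pmod{24}$ and use (b) and (e).

*Step 3: $P$ contains both lanes.* Suppose that $P$ contains $q,u_j,w_j$, and let $i=j\pm1$ be a valid index.

- If $i\equiv0\pmod3$, then (a) puts $v_i$ and the $u$-lane thread between $j$ and $i$ into $P$. Applying (d) to $v_i$ and $w_j$ gives the $w$-lane thread.
- If $i\equiv1\pmod3$, then (b) and (d) give both threads in the same way.
- If $i\equiv2\pmod3$, then (c) gives both threads.

By induction in both directions, $P$ contains the track. Lemma 6 completes the proof. □

### 5.3 Two Transaction Graphs of Bounded Degree

The preceding reductions use many transaction graphs and hubs of large degree. The next one needs neither, at the price of larger tree-width and an unbounded label alphabet. It also shows that the matching test cannot in general be paid for by the number of subpatterns.

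**Theorem 6.** *Deciding $H\preccurlyeq_\infty G$ is NP-complete even if $H$ is a labeled subdivision of $K_{3,3}$ and $G$ has degree at most 9 and tree-width at most 23. Consequently, unless P = NP, the FDSM problem cannot be solved in output polynomial time for two transaction graphs within these bounds and $t=2$.*

*Proof.* Take a 3-CNF formula with $n$ variables and $m$ clauses. Put $b=2n+1$ and $M=mb$. Encode an assignment as a word of length $2n$, writing 10 for true and 01 for false.

*The pattern.* Take three paths $R_a$, $a\in\mathbb Z_3$, with vertices $R_a(0),\dots,R_a(M)$. Put $\epsilon_0=\epsilon_1=0$ and $\epsilon_2=b$. For each $a$, add two threads called *connectors*:

- one of length $4M+\epsilon_a$ from $R_a(0)$ to $R_{a+1}(M)$;
- one of length $4M-\epsilon_a$ from $R_a(M)$ to $R_{a+1}(0)$.

This gives a subdivision $H$ of $K_{3,3}$, whose vertices we label distinctly. A path using two connectors has length at least $6M$. Comparing the two routes with one connector gives
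$$d_H\bigl(R_a(i),R_{a+1}(i')\bigr)=5M-|i+\epsilon_a-i'|.\tag{2}$$

*The transaction graph.* A *strip* has layers $0,\dots,M$, with edges only between consecutive layers. Layers divisible by $b$ have one vertex. The $2n$ layers strictly between $(j-1)b$ and $jb$ form *window $j$*. Each of them has four vertices, one for each pair of a bit and a flag.

We choose the edges so that the paths crossing window $j$ with one vertex per layer spell exactly the encodings of the assignments satisfying clause $j$. To do so, require the bit to flip between the two layers of a variable, and let the flag record whether the values read so far satisfy the clause. Join the last layer of the window to the next layer only at vertices whose flag is set.

Obtain $G_0$ from $H$ by replacing each $R_a$ with a strip $T_a$. Every vertex in layer $i$ receives the label of $R_a(i)$; bits and flags are not part of the labels. The labels define a homomorphism $p:G_0\to H$.

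Obtain $G$ by adding one tree for each $a$, with a new label on all new vertices. The tree has two *spines*, which are paths $f_0,\dots,f_M$ and $f'_0,\dots,f'_M$, and the following threads:

- one of length $M-1$ from $f_M$ to $f'_M$;
- one of length $M+i$ from $f_i$ to each vertex with bit 1 in layer $i$ of $T_a$;
- one of length $M+i$ from $f'_i$ to each vertex with bit 0 in layer $i$ of $T_{a+1}$.

A passage through this tree has length at least $2M$ if its ends are in the same strip. Otherwise its length is exactly $5M-1$.

The degree of $G$ is at most 9. For the tree-width, delete the six end vertices of the strips and the six vertices $f_M,f'_M$. Apart from subdivision vertices, each strip together with its two spines has layers of at most six vertices, with edges only within layers and between consecutive layers. Such a graph has tree-width at most 11. All other components are paths. Hence $G$ has tree-width at most 23.

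*Correctness.* A subgraph isomorphism from $H$ to $G$ is a choice of one path across each strip, with one vertex per layer. We identify $H$ with its image. A *conflict* is a chosen vertex with bit 1 in layer $i$ of $T_a$ together with a chosen vertex with bit 0 in layer $i+\epsilon_a$ of $T_{a+1}$. We claim that the image is isometric iff there is no conflict.

By (2), the vertices of a conflict have distance $5M$ in $H$, but at most $5M-1$ in $G$. Conversely, suppose that the image is not isometric. Then some path $P$ of $G$ between image vertices $x,y$ is shorter than $d_H(x,y)$. By the triangle inequality, we may assume that $P$ has no inner vertex in the image.

The path $P$ consists of edges of $G_0$ and passages through the trees. An edge of $G_0$, or a passage with both ends in one strip, is at least as long as the distance in $H$ between the $p$-images of its ends. Hence $P$ contains a passage between different strips, of length $5M-1$. Both ends of $P$ lie in strips, because all neighbors of inner connector vertices are in the image. Thus $d_H(x,y)\le5M$. It follows that $P$ is exactly this passage and that $d_H(x,y)=5M$. By (2), the vertices $x,y$ form a conflict.

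Let $\omega_{a,j}$ be the word chosen in window $j$ of $T_a$. There is no conflict iff, bitwise,
$$\omega_{0,1}\le\omega_{1,1}\le\omega_{2,1}\le\omega_{0,2}\le\dots\le\omega_{2,m}.$$
Each word has exactly $n$ ones, so this holds iff all words are equal. Therefore $H\preccurlyeq_\infty G$ iff the formula is satisfiable.

*Mining.* Let $DB=\{H,G\}$ and $t=2$. Every frequent pattern is a connected induced subgraph of $H$. Such a subgraph meets each of the nine subdivided edges in an interval or the complement of an interval. There are thus only polynomially many frequent patterns. An output polynomial algorithm would list them in polynomial time, and $H$ is among them iff the formula is satisfiable. □

For the databases of Theorem 6, the algorithm of [6] lists all frequent connected induced subgraphs in polynomial time. Even selecting the isometrically frequent patterns from that list is therefore NP-hard.

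## 6 Concluding Remarks

For labeled graphs, and assuming P ≠ NP, tree-width 2 is the exact limit of efficient isometric subgraph mining. Moreover, FDSM$_r$ is tractable for every fixed tree-width iff $r\le1$, by Theorem 4 and the results of [6, 7]. A generic mining algorithm for bounded tree-width must therefore exclude some operators that impose only local conditions on an occurrence.

Several cases remain open. We do not know the complexity of FDSM$_r$ for tree-width 3 and $2\le r<130$. We made no attempt to optimize the constant 130, or those of Theorem 6. Our reductions also leave open the FDSM problem for unlabeled graphs, for planar graphs of bounded tree-width, and for the threshold $t=1$.

For molecular data, the most relevant remaining case is tree-width 3 with bounded degree and arbitrarily large 3-connected minors. Finally, the exponent of our algorithm grows with $k$, and it would be useful to know whether Theorem 3 holds with polynomial delay.
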